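\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\PGaL}{\mathrm{P\Gamma L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The symmetry needed in Foregger's theorem]
{A Note on the Symmetry Needed in Foregger's Theorem on Extrema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear combination of elementary symmetric functions which is not constant on the hyperplane $x_1+\dots+x_n=\gamma$ can have a local extremum there only at the symmetric point. We ask for which permutation groups $G$ this is true of all $G$-invariant multi-affine polynomials, and show that they are the symmetric groups, the alternating groups with $n\ge3$, and four others. More generally, the strict local extrema of all such polynomials are fixed by $G$ if and only if $G$ is orbit homogeneous.
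\end{abstract}
\maketitle

\noindent Let $n\ge2$, let $E_0,\dots,E_n$ be the elementary symmetric polynomials in $x_1,\dots,x_n$, and put $H=H_\gamma=\{x\in\R^n:E_1(x)=\gamma\}$ and $1_n=(1,\dots,1)$. A real polynomial is \emph{multi-affine} if its degree in each variable is at most one. The linear combinations of the $E_j$ are precisely the symmetric multi-affine polynomials. Their extrema on $D=H\cap[0,1]^n$ were studied by Keilson \cite{keil}, and on more general boxes by Eberlein \cite{eberl}. Foregger \cite{for} stated that such a polynomial, unless constant on $D$, can have an interior extremum only at $\frac\gamma n1_n$. Kova\v{c}ec, Kuhlmann and Riener \cite{kkr} found a gap in his argument and proved the statement for all local extrema on $H$.

These results assume invariance under the whole group $S_n$. We ask which subgroups $G\le S_n$ would do as well. The closest earlier work is that of Br\"and\'en and Wagner \cite{bw}, who answered the corresponding question for the Grace--Walsh--Szeg\H{o} theorem on complex zeros. For real extrema we know of no previous treatment.

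Following Cameron and Dent \cite{cd}, call $G$ \emph{orbit homogeneous} if two subsets of $\{1,\dots,n\}$ lie in the same $G$-orbit whenever they meet each orbit of points in equally many elements. A transitive orbit homogeneous group is called \emph{set-transitive}. By Beaumont and Peterson \cite{bp}, the set-transitive groups are
\begin{equation}\label{list}
S_n,\quad A_n\ (n\ge3),\quad \AGL(1,5),\quad \PGL(2,5),\quad \PGL(2,8),\quad \PGaL(2,8),
\end{equation}
the last four being of degrees $5,6,9,9$.

Theorem \ref{main} and Corollary \ref{cor} answer our question, and Theorem \ref{higher} treats the varieties on which several $E_j$ are fixed. As in \cite{kkr}, we view the $E_j$ as the coefficients of a polynomial with real roots. We use this to prescribe the derivatives of a symmetric correction term, which turns suitable orbits of $G$ into sets of local maxima. A local maximum is \emph{nondegenerate} if the Hessian there is negative definite.

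\begin{theorem}\label{main}
For $G\le S_n$ and $\gamma\in\R$ the following are equivalent.
\begin{itemize}
\item[(i)] Every strict local extremum on $H_\gamma$ of a $G$-invariant multi-affine polynomial is fixed by $G$.
\item[(ii)] Every nondegenerate local maximum on $H_\gamma$ of a $G$-invariant multi-affine polynomial is fixed by $G$.
\item[(iii)] $G$ is orbit homogeneous.
\end{itemize}
\end{theorem}

The proof is prepared by seven lemmas. Call $p\in\R^n$ a \emph{peak} of $\phi$ if it is a nondegenerate local maximum of $\phi$ on the hyperplane $H_{E_1(p)}$. Say that $G$ \emph{breaks} if some $G$-invariant multi-affine polynomial has a peak not fixed by $G$. Translation along $1_n$ shows that this is the negation of (ii), whatever $\gamma$ is.

The \emph{levels} of $p$ are the maximal sets of indices on which $p$ is constant. Let $s_{ij}$ exchange the coordinates $i$ and $j$, and let $e_i$ be the standard vectors. If $\phi$ is multi-affine, $i\ne j$ and $\partial_i\phi(p)=\partial_j\phi(p)$, then
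\begin{equation}\label{line}
\phi(p+t(e_i-e_j))=\phi(p)-t^2\,\partial_i\partial_j\phi(p).
\end{equation}
Taking $t=p_j-p_i$ we get
\begin{equation}\label{swap}
\phi(p)-\phi(s_{ij}p)=(p_i-p_j)^2\,\partial_i\partial_j\phi(p).
\end{equation}

\begin{lemma}\label{jet}
Let $p\in\R^n$. Choose a real number $c$, a real number $g_B$ for each level $B$, and a real number $h_B$ for each level with $|B|\ge2$. Then there is a symmetric multi-affine $\sigma$ with
\[
\sigma(p)=c,\qquad \partial_i\sigma(p)=g_B\ \ (i\in B),\qquad
\partial_i\partial_j\sigma(p)=h_B\ \ (i,j\in B,\ i\ne j).
\]
In particular there is one, denoted $\sigma_p$, whose gradient at $p$ is zero and whose Hessian form at $p$ is $v\mapsto\sum_B(\sum_{i\in B}v_i)^2-|v|^2$.
\end{lemma}

\begin{proof}
Put $f_x=\prod_i(t-x_i)$. By Vi\`ete's formula, $\sigma(x)=\Lambda(f_x)$ is symmetric and multi-affine for every linear functional $\Lambda$ on the polynomials of degree at most $n$. If $p_B$ is the value of $p$ on $B$, the prescribed quantities are the values of $\Lambda$ at
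\[
f_p,\qquad -f_p/(t-p_B),\qquad f_p/(t-p_B)^2\quad(|B|\ge2).
\]
These polynomials are linearly independent, by the uniqueness of partial fractions. So $\Lambda$ exists. For $\sigma_p$ take $g_B=0$ and $h_B=1$. Its mixed derivatives across different levels vanish by \eqref{swap}.
\end{proof}

\begin{lemma}\label{crit}
Let $\psi$ be multi-affine and $p\in\R^n$. Assume that for each level $B$ neither $\partial_i\psi(p)$ nor $\partial_i\partial_j\psi(p)$ depends on the choice of distinct $i,j\in B$. Given $h\in\R$, let $M=(m_{ij})$ have zero diagonal and, for $i\ne j$,
\[
m_{ij}=\frac{\psi(p)-\psi(s_{ij}p)}{(p_i-p_j)^2}\ \text{ if }p_i\ne p_j,
\qquad m_{ij}=h\ \text{ if }p_i=p_j .
\]
If $M$ is negative definite on $H_0$, then $p$ is a peak of $\psi+\sigma$ for some symmetric multi-affine $\sigma$.
\end{lemma}

\begin{proof}
By Lemma \ref{jet} choose $\sigma$ so that $\psi+\sigma$ has gradient zero at $p$ and all its mixed derivatives within a level equal $h$. As $\sigma(s_{ij}p)=\sigma(p)$, formula \eqref{swap} shows that its Hessian at $p$ is $M$.
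\end{proof}

\begin{lemma}\label{pen}
Let $W$ be a $G$-invariant affine subspace of some $H_\gamma$. If a $G$-invariant multi-affine $\phi$ has on $W$ a nondegenerate local maximum $p$ not fixed by $G$, then $G$ breaks.
\end{lemma}

\begin{proof}
In the quadratic polynomial $\operatorname{dist}(x,W)^2$ replace each $x_i^2$ by $x_i(\gamma-\sum_{j\ne i}x_j)$. The result $\rho$ is $G$-invariant and multi-affine, and has the same values on $H_\gamma$. Take orthonormal coordinates $(y,z)$ on $H_\gamma$ with $W=\{z=0\}$. The critical points of $\phi-\rho/(2\ve)$ on $H_\gamma$ are given by $\phi_y=0$ and $z=\ve\phi_z$. Since $\phi_{yy}(p)$ is invertible, the implicit function theorem gives solutions $p_\ve\to p$ as $\ve\to0$. For small $\ve>0$ the Hessian at $p_\ve$ is negative definite, because $\phi_{yy}(p)$ is, and $p_\ve$ is not fixed by $G$.
\end{proof}

Call $\Delta\subseteq\{1,\dots,n\}$ \emph{separated} if $\Delta$ is not $G$-invariant and there is no $g\in G$ with $|\Delta\cap g\Delta|=|\Delta|-1$.

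\begin{lemma}\label{sep}
A group which has a separated set breaks.
\end{lemma}

\begin{proof}
Let $\Delta$ be separated and $p$ its indicator vector. Put
\[
\psi=\sum_T\ \prod_{i\in T}x_i\prod_{i\notin T}(1-x_i),
\]
where $T$ runs through the orbit of $\Delta$. On $\{0,1\}^n$ this is the indicator function of the orbit. Hence $\psi(p)=1$, and $\psi$ vanishes at all $0/1$ points differing from $p$ in one or two places. It follows that $\partial_i\psi(p)$ is $1$ on $\Delta$ and $-1$ elsewhere, that the mixed derivatives within a level are $1$, and that $m_{ij}=1$ across the two levels. With $h=1$ the form of $M$ is $-|v|^2$ on $H_0$. Lemma \ref{crit} applies.
\end{proof}

We turn to transitive groups. For these a point is fixed if and only if it is a multiple of $1_n$. So if a group breaks, then so do its transitive subgroups. A transitive group is \emph{$2$-homogeneous} if it is transitive on unordered pairs.

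\begin{lemma}\label{nothom}
A transitive group which is not $2$-homogeneous breaks.
\end{lemma}

\begin{proof}
Here $n\ge4$. An orbit on pairs is a regular graph, neither empty nor complete. Its adjacency matrix commutes with $G$ and preserves $H_0$, on which it is not scalar. So it has a $G$-invariant eigenspace $W\subset H_0$ with $0<\dim W<n/2$. By transitivity, all diagonal entries of the orthogonal projection onto $W$ equal $\dim W/n$. Hence $x_i^2<|x|^2/2$ for $0\ne x\in W$ and all $i$. For such $x$, Newton's identities give
\[
E_2=-\tfrac12|x|^2,\qquad E_4=\tfrac18|x|^4-\tfrac14\textstyle\sum_i x_i^4>0 .
\]
Thus $u=-E_2-E_4$ is positive on a punctured neighbourhood of $0$ in $W$, and negative on the boundary of a large closed ball $K\subset W$ about $0$.

Put $\Phi=(E_1,\dots,E_n)$ and let $p$ maximize $u+\ve|\Phi|^2$ on $K$. For small $\ve>0$ the point $p$ is nonzero and interior to $K$. The symmetric multi-affine polynomial $\phi=u+2\ve\langle\Phi(p),\Phi\rangle$ then satisfies
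\[
\phi(x)-\phi(p)\le-\ve\,|\Phi(x)-\Phi(p)|^2\qquad(x\in K).
\]
So $p$ is a critical point of $\phi$ on $W$, and the Hessian form there is at most $-2\ve|d\Phi_p(v)|^2$. The derivative of $f_x$ at $p$ in the direction $v$ is $-\sum_B(\sum_{i\in B}v_i)f_p/(t-p_B)$. Hence $d\Phi_p(v)=0$ only if $v$ has sum zero on every level. On such vectors the Hessian form of $\sigma_p$ is $-|v|^2$. Therefore $\phi+\eta\sigma_p$ has a nondegenerate local maximum on $W$ at $p$ for small $\eta>0$. Now use Lemma \ref{pen}.
\end{proof}

\begin{lemma}\label{small}
The groups $\PSL(2,5)$ and $\PGL(2,7)$, acting on their projective lines, break.
\end{lemma}

\begin{proof}
We use Lemma \ref{crit}. For $\PSL(2,5)$ take Joubert's cubic
\begin{equation}\label{joub}
\psi=\sum_{t\in\F_5}\bigl(x_\infty x_t(x_{t+1}-x_{t+2})+x_tx_{t+1}(x_{t+3}-x_{t+2})\bigr).
\end{equation}
Its positive and its negative terms form the two orbits of $\PSL(2,5)$ on triples. So $\psi$ is invariant, and the other elements of $\PGL(2,5)$ change its sign. Let
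\[
p_\infty=p_0=0,\qquad p_1=p_4=-1,\qquad p_2=p_3=1 .
\]
The maps $t\mapsto-t$ and $t\mapsto1/t$ fix $p$. They generate a group which is transitive on each level and on the product of any two distinct levels. One finds $\psi(p)=4$ and $\psi(s_{01}p)=\psi(s_{02}p)=\psi(s_{12}p)=0$. Take $h=1$ and put $R=\{1,2,3,4\}$. Then $m_{ij}=4$ between $\{0,\infty\}$ and $R$, while all off-diagonal entries within $R$ equal $1$.

For $\PGL(2,7)$ put $Q=\{1,2,4\}$ and $N=\{3,5,6\}$. Their translates in $\F_7$ are
\[
124,\ 235,\ 346,\ 045,\ 156,\ 026,\ 013,\qquad
356,\ 046,\ 015,\ 126,\ 023,\ 134,\ 245 .
\]
The orbit of $Q\cup\{\infty\}$ consists of the $28$ sets $T\cup\{\infty\}$ and $\F_7\setminus T$, with $T$ in this list. Let $\psi$ be the sum of the corresponding monomials. Let $p$ be $1$ on $\{0,\infty\}$, $2$ on $Q$ and $0$ on $N$. The maps $t\mapsto2t$ and $t\mapsto1/t$ fix $p$, and generate a group which is transitive on each level and on the pairs within it. From the list,
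\[
\psi(p)=16,\qquad \psi(s_{01}p)=\psi(s_{03}p)=\psi(s_{13}p)=\psi(s_{23}p)=12,\qquad \psi(s_{43}p)=8 .
\]
Take $h=3/2$ and put $R=Q\cup N$. Again $m_{ij}=4$ between $\{0,\infty\}$ and $R$. For $i\in Q$ and $j\in N$ we have $m_{ij}=2$ if $j=-i$, and $m_{ij}=1$ otherwise.

The submatrix of $M$ on $R$ has a constant row sum $\mu$, equal to $3$ in the first case and $7$ in the second. Its eigenvalues on the vectors of sum zero are $-1$ in the first case and $-1,-\frac32\pm1$ in the second. The remaining directions in $H_0$ are $e_0-e_\infty$ and the vector equal to $\frac12$ on $\{0,\infty\}$ and to $-1/|R|$ on $R$. They are $M$-orthogonal to each other and to the former vectors. The form of $M$ takes on them the values $-2h<0$ and $h/2+\mu/|R|-8<0$. So $M$ is negative definite on $H_0$.
\end{proof}

\begin{lemma}\label{hom}
A $2$-homogeneous group which is not set-transitive breaks.
\end{lemma}

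\begin{proof}
Necessarily $n\ge6$. We use the classification of the finite $2$-homogeneous groups \cite[Section 7.7 and Theorem 9.4B]{dm}. It says that either $G\le\AGL(d,\ell)$ with $\ell$ prime and $n=\ell^d$, or $G$ lies between one of the following simple groups and its normalizer in $S_n$:
\begin{itemize}
\item $A_n$, which is excluded here, or $\PSL(d,q)$ on the points of projective space;
\item a unitary, Suzuki or Ree group, of degree $q^3+1$, $q^2+1$ or $q^3+1$ respectively (including $\PSL(2,8)$ of degree $28$);
\item $\mathrm{Sp}(2d,2)$, $d\ge3$, on the quadratic forms of one type;
\item a Mathieu group in its natural action;
\item $\PSL(2,11)$, $M_{11}$, $A_7$, $HS$, $Co_3$, of degrees $11,12,15,176,276$.
\end{itemize}

\emph{Groups preserving a design.} Suppose that $G$ preserves a system of $k$-sets, $k<n$, any two of which share at most $k-2$ points. Then each of these sets is separated. This covers the following cases; see \cite{dm,kan} for the designs.

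For $\AGL(d,\ell)$ with $d\ge2$, take the affine lines if $\ell>2$ and the affine planes if $\ell=2$. For $\PGaL(d,q)$ with $d\ge3$, and for $A_7\le\PSL(4,2)$, take the projective lines. For $\PGaL(2,q)$ with $q$ odd and not prime, take the sublines over the prime field. The unitary and Ree groups preserve unitals, and the Suzuki groups preserve inversive planes. The Mathieu groups and $\operatorname{Aut}M_{22}$ preserve the Witt systems, and so do the subgroups $\PSL(2,11)\le M_{11}$ and $M_{11}\le M_{12}$. The group $HS$ preserves a symmetric $2$-$(176,50,14)$ design.

\emph{Symplectic groups.} The quadratic forms with polar form $\langle\ ,\ \rangle$ make up an affine space over $\F_2$, on which $G$ acts affinely. As $d\ge3$, a form $F$ of either type vanishes on some two-dimensional subspace $U$. The four forms $F+\langle\,\cdot\,,u\rangle$, $u\in U$, have the type of $F$ and form an affine plane. This set is separated.

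\emph{The group $Co_3$.} By \cite{atlas}, an involution $g$ of class $2A$ fixes $36$ points, and an element of odd prime order fixes at most $15$. Suppose that the fixed sets of $g$ and a conjugate $g'$ share exactly $35$ points. Since $276-35$ is odd, $\langle g,g'\rangle$ is not a $2$-group. It then contains an element of odd prime order fixing at least $35$ points, which is impossible. So the fixed set of $g$ is separated.

\emph{$\PGaL(2,q)$ with $q\ge16$ even.} Let $\Delta\subset\F_q$ be the kernel of the absolute trace. It is invariant under field automorphisms, so we need only consider $g\in\PGL(2,q)$. If $g$ fixes $\infty$, then $g\Delta$ is an affine $\F_2$-hyperplane, and $|\Delta\cap g\Delta|\in\{0,q/4,q/2\}$. Otherwise $g^{-1}t=\alpha+\beta/(t+\lambda)$ with $\beta\ne0$. Weil's bound for Kloosterman sums \cite[Theorem 5.45]{ln} gives
\[
\Bigl|\sum_{t\in\F_q\setminus\{\lambda\}}(-1)^{\Tr(t+g^{-1}t)}\Bigr|\le2\sqrt q .
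\]
If $|\Delta\cap g\Delta|=|\Delta|-1$, at most two terms are negative, and the sum is at least $q-5>2\sqrt q$. So $\Delta$ is separated.

\emph{$\PGL(2,\ell)$ with $\ell\ge11$ prime.} Put $m=(\ell+1)/2$, so that $6\le m$ and $m+1<\ell$. Let $u,v$ be conjugate, nonproportional binary linear forms over $\F_{\ell^2}$. Then $u/v$ maps the projective line over $\F_\ell$ bijectively onto the $(\ell+1)$-th roots of unity. Let $\Delta$ consist of the $m$ zeros of $u^m-v^m$. Then $g\Delta$ is the zero set of $u'^m-v'^m$ for another such pair $u',v'$. If $u'$ is proportional to $u$ or to $v$, then $g\Delta$ is $\Delta$ or its complement. Otherwise $u,v,u',v'$ are pairwise nonproportional.

In the latter case, $|\Delta\cap g\Delta|=m-1$ would give an identity
\[
L\,(u^m-v^m)=L'\,(u'^m-v'^m)
\]
with nonzero linear forms $L,L'$. We exclude it by the classical apolarity argument. For a linear form $w$, let $\delta_w$ be a nonzero derivation with constant coefficients which kills $w$. The operator $(\delta_v\delta_{u'}\delta_{v'})^2$ kills $Lv^m$, $L'u'^m$ and $L'v'^m$, hence also $Lu^m$. In the coordinates $u,v$ it contains $\partial_u^6$ with a coefficient $c\ne0$. Write $L=\alpha u+\beta v$. The coefficient of $u^{m-6}v$ in the image of $Lu^m$ is $c\beta\,m!/(m-6)!$, so $\beta=0$. The image is then $c\alpha\,u^{m-5}(m+1)!/(m-5)!$, so $\alpha=0$. This contradiction shows that $\Delta$ is separated.

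\emph{The remaining groups.} The groups with socle $\PSL(2,q)$ for $q=5,7,8$ are set-transitive or are covered by Lemma \ref{small}. Finally let $G\le\AGL(1,\ell)$ with $\ell\ge7$. We already have a $\PGL(2,\ell)$-invariant polynomial with a nonconstant peak $p$. By transitivity we may assume that $p$ stays nonconstant when $p_\infty$ is deleted. Substituting $x_\infty=p_\infty$ gives an $\AGL(1,\ell)$-invariant multi-affine polynomial with a nonconstant peak.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implication (iii)$\Rightarrow$(i) is essentially Keilson's argument. Under (iii), a $G$-invariant multi-affine $\phi$ is invariant under $s_{ij}$ whenever $i$ and $j$ lie in one orbit. If a local extremum $p$ has $p_i\ne p_j$ for such a pair, then \eqref{swap} and \eqref{line} show that $\phi$ is constant on a line in $H$ through $p$. So $p$ is not strict. The implication (i)$\Rightarrow$(ii) is clear.

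Now let $G$ be not orbit homogeneous, with orbits $\Omega_1,\dots,\Omega_r$. We show that $G$ breaks. If the group induced on some union of orbits breaks, then so does $G$: set the other coordinates equal to zero and apply Lemma \ref{pen}. We may therefore assume:
\begin{equation}\label{min}
G\text{ is orbit homogeneous on every union of fewer than $r$ orbits.}
\end{equation}
Lemmas \ref{nothom} and \ref{hom} settle the case $r=1$, so let $r\ge2$. Then the group $G_i$ induced on $\Omega_i$ occurs in \eqref{list}. Let $K_i\trianglelefteq G_i$ consist of the elements of $G$ fixing all points outside $\Omega_i$. No $K_i$ is set-transitive on $\Omega_i$, since otherwise \eqref{min} would make $G$ orbit homogeneous. In particular $|\Omega_i|\ge2$. Each nonsolvable group in \eqref{list} has a unique minimal normal subgroup, which is nonabelian simple and has cyclic quotient.

\emph{Case 1: some $G_i$, say $G_1$, is nonsolvable and has $K_1=1$.} Let $N_j$ be the kernel of $G$ on $\Omega_j$. Suppose that all of $N_2,\dots,N_r$ have nontrivial image in $G_1$. Then the image of their iterated commutator contains the socle of $G_1$. But this commutator lies in $K_1$. Hence $N_j\le N_1$ for some $j\ne1$, and $G_1$ is a quotient of $G_j$. All proper quotients of $G_j$ being cyclic, we get $N_j=N_1$. So $\Gamma=G/N_1$ acts faithfully and set-transitively on both $\Omega_1$ and $\Omega_j$.

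We find a separated set $\Delta=\Delta_1\cup\Delta_j$ with $\Delta_1\subset\Omega_1$ and $\Delta_j\subset\Omega_j$. Note that $|\Delta\cap g\Delta|=|\Delta|-1$ forces $g$ to fix one of the two parts. If the two actions are equivalent, take two corresponding points. Otherwise, by \eqref{list}, either $\Gamma\cong S_5$ with degrees $5$ and $6$, or $\Gamma\cong A_6$ or $S_6$ with both degrees $6$. Let $P$ be a Sylow $3$-subgroup of $\Gamma$, and let $\Delta_1,\Delta_j$ be $P$-orbits of length three. In each of these actions the stabilizer of such an orbit normalizes $P$. So an element fixing one part maps the other part to itself or to a disjoint set. Thus $\Delta$ is separated, and Lemma \ref{sep} applies.

\emph{Case 2: there is no such $G_i$.} Among the nontrivial normal subgroups of the nonsolvable groups in \eqref{list}, only $\PSL(2,5)$ fails to be set-transitive. So each $G_i$ is one of $S_2,A_3,S_3,A_4,S_4,\AGL(1,5)$, or else $G_i=\PGL(2,5)$ and $K_i=\PSL(2,5)$. Call the following $G_i$-sets \emph{basic} for $\Omega_i$:
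\begin{itemize}
\item $\Omega_i$ itself, if $|\Omega_i|\le5$;
\item the three partitions of $\Omega_i$ into two pairs, if $|\Omega_i|=4$;
\item the two orbits of $\AGL(1,5)\cap\PSL(2,5)$ on pairs, if $|\Omega_i|=5$;
\item the two orbits of $\PSL(2,5)$ on triples, if $|\Omega_i|=6$.
\end{itemize}
Each is an equivariant image of the set of $k$-subsets of $\Omega_i$ for some $k$. By \eqref{min}, $G$ is therefore transitive on any product of basic sets for fewer than $r$ distinct orbits.

For a set $X$ let $U(X)$ be the space of real functions on $X$ with sum zero. Let $V_i$ be the space of real functions on the subsets of $\Omega_i$, restricted to the $\PSL(2,5)$-invariant ones if $|\Omega_i|=6$. Then $V_i$ is the direct sum of $|\Omega_i|+1$ trivial $G_i$-modules and of modules $U(X)$ with $X$ basic. Indeed, apart from constants, the functions on pairs contribute $U(\Omega_i)\oplus U(X)$ for $|\Omega_i|=4$ and $U(\Omega_i)^{\oplus2}\oplus U(X)$ for $|\Omega_i|=5$, where $X$ is the other basic set. The remaining sizes of subsets are immediate.

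The dimension of the space of $G$-invariants in $V_1\otimes\dots\otimes V_r$ is the number of $G$-orbits on subsets, and this exceeds $\prod(|\Omega_i|+1)$. So some nonempty tensor product of modules $U(X_i)$ contains a nonzero invariant, and $G$ is intransitive on the product of these $X_i$. By the above all $r$ orbits must take part. Put $X=X_1\times\dots\times X_r$ and $q_i=|X_i|\in\{2,3,4,5\}$.

A \emph{line in direction $i$} is a subset of $X$ obtained by fixing all coordinates but the $i$-th. The group $G$ is transitive on these lines. So a $G$-orbit $O\subsetneq X$ meets each of them in exactly $q_i|O|/|X|$ points, and these points form an orbit of the stabilizer of the line. In particular this stabilizer is intransitive on the line, and the $q_i$ have a common prime factor.

Let $q=q_i$ be the largest of these numbers. We claim that the stabilizer of a line in direction $i$ fixes a point of it. For $q=2,3$ this is clear, and for $q=5$ it holds because an intransitive subgroup of $\AGL(1,5)$ has a fixed point. For $q=4$ the stabilizer has index a power of $2$ in $G$. It therefore induces a $3$-cycle on $X_i$, and being intransitive it fixes the fourth point. Let $O$ be the orbit of the fixed point. Then $|O|/|X|=1/q$. Hence all $q_j$ equal $q$, and $O$ meets every line exactly once.

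Assume $q\ge3$ and take $\xi\in O$. Each $\xi_i$ is a point or a partition into two pairs. Let $\Delta_i$ be $\{\xi_i\}$ or one of the two pairs, respectively. If $g$ fixes all the $\Delta_j$ except possibly $\Delta_i$, then $g\xi$ and $\xi$ lie on a line, so $g\xi=\xi$. Thus $g\Delta_i$ is $\Delta_i$ or the complementary pair. Hence $\bigcup\Delta_i$ is separated.

Assume finally $q=2$, so that each $G_i$ is $S_2$, $\AGL(1,5)$ or $\PGL(2,5)$. Let $\chi_i$ be the sign character of $G$ on $X_i$. As $O$ is one of the two parity classes of the cube $X$, we have $\chi_1\cdots\chi_r=1$. For each $i$ there are, in the variables of $\Omega_i$, a multi-affine $\psi_i$ transforming according to $\chi_i$, a symmetric multi-affine $\sigma_i$, and a nonconstant peak $p^{(i)}$ of $\psi_i+\sigma_i$ with $\psi_i(p^{(i)})>0$. For $S_2$, apply Lemma \ref{crit} to $x_1-x_2$ at $(1,0)$. For $\PGL(2,5)$, take the cubic \eqref{joub} and the point used there. For $\AGL(1,5)$, substitute $x_\infty=0$ in this example.

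The gradient of $\psi_i+\sigma_i$ at $p^{(i)}$ is a constant vector, so that of $\psi_i$ is constant on levels. Lemma \ref{jet} gives a symmetric multi-affine $\tau_i$ in the variables of $\Omega_i$ with the same value and gradient as $\psi_i$ at $p^{(i)}$. Put $c_i=\prod_{j\ne i}\psi_j(p^{(j)})>0$ and
\[
\phi=\prod_i\psi_i-\prod_i\tau_i+\sum_ic_i(\tau_i+\sigma_i).
\]
This polynomial is multi-affine and $G$-invariant. Near $p=(p^{(1)},\dots,p^{(r)})$ we have $\psi_i-\tau_i=O(|x-p|^2)$, whence
\[
\phi=\sum_ic_i(\psi_i+\sigma_i)+O(|x-p|^3).
\]
So $p$ is a nondegenerate local maximum of $\phi$ on the affine subspace where the sum over each orbit is fixed. By Lemma \ref{pen}, $G$ breaks.
\end{proof}

We can now say exactly how far the hypothesis of Foregger's theorem can be relaxed.

\begin{corollary}\label{cor}
Let $0<\gamma<n$ and $G\le S_n$. If $G$ occurs in \eqref{list}, a $G$-invariant multi-affine polynomial which is not constant on $H$ has no local extremum on $H$ other than possibly $\frac\gamma n1_n$. For every other $G$, some $G$-invariant multi-affine polynomial has a nondegenerate local maximum at a relative interior point of $D$ different from $\frac\gamma n1_n$.
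\end{corollary}

\begin{proof}
In the first case the polynomial is symmetric, and the assertion is \cite[Theorem 1]{kkr}. In the second case there is an invariant polynomial with a nonconstant peak in $H$. For transitive $G$ this is Theorem \ref{main}. If $G$ has an orbit $\Omega$ of size less than $n$, take $E_2+\sum_{i\in\Omega}x_i$. A dilation about $\frac\gamma n1_n$ preserves the class of polynomials and moves the peak into the relative interior of $D$.
\end{proof}

According to \cite[Theorem 3]{kkr}, a symmetric multi-affine polynomial of degree greater than $k$ has, on a variety $\{E_1=\gamma_1,\dots,E_k=\gamma_k\}$, only local extrema with at most $k$ distinct components. For $k\ge2$ this has a converse which needs no group theory: not a single further multi-affine polynomial can be adjoined to the span of the $E_j$.

\begin{theorem}\label{higher}
Let $2\le k<n$, and let $\psi$ be multi-affine but not symmetric. Then there are $\gamma_1,\dots,\gamma_k$ and a symmetric multi-affine $\sigma$ such that $\psi+\sigma$ has on $V=\{E_1=\gamma_1,\dots,E_k=\gamma_k\}$ a strict local maximum with more than $k$ distinct components.
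\end{theorem}

\begin{proof}
We may assume that $\psi$ is not invariant under $s_{12}$. On $\{x_1=x_2\}$ the derivative $(\partial_1-\partial_2)\psi$ is then a nonzero multi-affine polynomial $b(x_3,\dots,x_n)$. It is nonzero at some $0/1$ point. Choose $x_1=x_2\in\{0,1\}$ so that both values occur, and perturb the other coordinates one at a time. This yields a point $p$ with exactly $k$ levels, $p_1=p_2$ and $b(p)\ne0$. Put $\gamma_j=E_j(p)$.

The gradients of $E_1,\dots,E_k$ at $p$ span the same space as the vectors $(p_i^{\,j})_i$, $0\le j<k$, namely the space of vectors constant on levels. So $V$ is smooth at $p$, and its tangent vectors are those with sum zero on each level. By Lemma \ref{jet}, $\sigma_p$ has a nondegenerate local maximum on $V$ at $p$. For small $\ve>0$, the function $\sigma_p+\ve\psi$ therefore has one at a point $p'$ close to $p$.

If $p'$ had at most $k$ distinct components, it would have the same levels as $p$. Then $e_1-e_2$ would be tangent to $V$ at $p'$. But the derivative of $\sigma_p+\ve\psi$ in this direction would be $\ve b(p')\ne0$. So $\sigma=\sigma_p/\ve$ is as required.
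\end{proof}

\begin{remark}
a. Br\"and\'en and Wagner \cite[Theorem 6]{bw} show that averaging over $G$ preserves the stability of multi-affine polynomials if and only if $G$ is orbit homogeneous. Theorem \ref{main} thus characterizes the same groups by a local real property. Their proof uses Newton's inequalities and no classification. Ours depends on the classification of finite simple groups, through Lemma \ref{hom} only. We do not know whether Theorem \ref{higher} holds for $k=1$. If it does, it gives Corollary \ref{cor} without that classification.

b. The Grace--Walsh--Szeg\H{o} theorem and its converse have been extended to products of symmetric groups by Debus, Riener and Schabert \cite{drs}. Gurvits and Leake \cite[Theorem 3.5]{gl} prove a result of Keilson's type for multilinear forms in vector variables, again assuming full symmetry. Waterhouse \cite{wat} discusses in general when symmetric problems have symmetric solutions.

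c. The orbit of a separated set is a code of minimum distance at least two in a Johnson graph. Liebler and Praeger \cite{lp} study such codes under additional transitivity conditions, and several of the classical designs used in Lemma \ref{hom} are among their examples. Separated sets alone do not prove Theorem \ref{main}, since the two groups of Lemma \ref{small} have none. Both are transitive on $k$-sets except for $k=n/2$. For this $k$ their orbits have $10,10$ and $28,42$ members, while a separated orbit has at most $\binom n{k-1}/k$ members, that is, at most $5$ and $14$.

d. The word `strict' cannot be dropped from Theorem \ref{main}. If $G$ has two orbits $\Omega_1,\Omega_2$ and $n\ge3$, then $(\sum_{i\in\Omega_1}x_i)(\sum_{j\in\Omega_2}x_j)$ attains its maximum over $H$ on an affine subspace of dimension $n-2$, which contains points not fixed by $G$. Note also that the failure in Corollary \ref{cor} may be invisible in low degree. The groups $M_{12}$ and $M_{24}$ are $5$-transitive, so their invariant multi-affine polynomials of degree at most five are symmetric.
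\end{remark}

\end{document}
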